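\documentclass{article}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\E}{\mathbf{E}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\title{A Short Proof of Linear Convergence of Variance Reduced ADMM\\
for Stochastic Composition Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study com-SVR-ADMM, the algorithm of Yu and Huang \cite{yu} for linearly constrained
composition problems, and give a short, self-contained proof of their main theorem, linear
convergence in the smooth and strongly convex case. Squaring and adding two of the update
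equations cancels the coupling between the primal and dual variables and leads to the one-step
inequality of plain stochastic gradient descent. We recover the original bound with its exact
constants and stepsize range. We also obtain linear convergence without two of the original
hypotheses, one of which holds only for constant inner functions.
\end{abstract}

\section{Introduction}
In stochastic composition optimization, introduced by Wang, Fang and Liu \cite{wang17}, one
average appears inside the functions that make up another. Yu and Huang \cite{yu} studied the
regularized and constrained version
\begin{equation}\label{eq:problem}
\min_{x,\omega}\ F(x)+R(\omega)\quad\text{s.t.}\quad Ax+B\omega=0,
\qquad
F(x)=\frac1n\sum_{i=1}^n f_i(g(x)),\quad g(x)=\frac1m\sum_{j=1}^m g_j(x).
\end{equation}
The maps $g_j:\mathbb{R}^q\to\mathbb{R}^r$ and $f_i:\mathbb{R}^r\to\mathbb{R}$ are
differentiable, the regularizer $R$ on $\mathbb{R}^l$ may be nonsmooth, and $A$ and $B$ have
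$p$ rows. Their main result \cite[Theorem~1]{yu} bounds the factor by which one stage of
com-SVR-ADMM contracts the expected optimality gap. This paper gives a simpler proof of that
result. The sublinear bounds in \cite{yu} concern a second algorithm and are not treated here.

\subsection{Motivating Examples}\label{sec:examples}
The two test problems of \cite{yu} show what a convergence theorem should cover. The first is
mean-variance portfolio selection with return vectors $a_1,\dots,a_n$. Following \cite{lian},
it takes the form (\ref{eq:problem}) with
\[
g_j(x)=(x,\ \ip{a_j}{x}),\qquad f_i(y,t)=-t+(\ip{a_i}{y}-t)^2 .
\]
The second is policy evaluation with linear features \cite{wang16}, where $g$ lists the two
sides of each Bellman equation and $f_i$ squares the $i$th residual. In both problems the $g_j$
are nonconstant affine maps and the $f_i$ are convex quadratics.

\subsection{Related Works}
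Lian, Wang and Liu \cite{lian} brought the SVRG technique \cite{jz} to unconstrained composition
problems. The gradient estimator used below is theirs, as are the mini-batch bound
(\ref{eq:e}) and the idea of absorbing the bias through strong convexity. Later, Huo et
al.~\cite{huo} proved a linear rate for a proximal variant. Neither algorithm has a multiplier.

For ADMM with unbiased SVRG gradients, Zheng and Kwok \cite{zk} proved linear convergence, and
Liu, Shang and Cheng \cite{liu} added momentum. We use the gap function, the potential and the
bound on the initial potential from \cite{zk}. The proof in \cite{yu}, which is the only one we
know of for com-SVR-ADMM, follows \cite{zk}. It estimates the three updates separately and
bounds $F(x^{k+1})$ at every step. This pairs the gradient error with $x^{k+1}$, which depends
on that error. An auxiliary proximal point, as in \cite{xz}, is then needed to break the
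dependence. Altogether the argument takes two propositions, five lemmas and an inequality
imported from \cite{zk}.

Our one-step inequality has two close relatives. Ouyang, He and Gray \cite[Lemma~1]{ouyang}
evaluate the objective at the staggered pair $(x^k,\omega^{k+1})$, as we do. They treat the
opposite update order, and combine a three-point relation, Young's inequality and one estimate
for each update. Their bound contains the squared norm of the stochastic gradient, which need
not vanish at the solution. Measuring the gradient from $\nabla F(x^*)$ is a known remedy in
proximal methods \cite{saga,gorbunov}. Salim et al.~\cite{salim} use it for primal-dual methods
with unbiased gradients, by representing those methods as Davis--Yin splitting in a suitable
metric. Lemma~\ref{lem:step} is an inequality of this kind for ADMM. Our addition is its direct
derivation and its use to prove the theorem of \cite{yu}.

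\subsection{Contribution}
The proof consists of two short lemmas and one telescoping sum.
\begin{itemize}
\item We square and add the equations for the $x$-update and the multiplier update. Their cross
terms cancel, and the $\omega$-update completes a square (Lemma~\ref{lem:step}).
\item In the resulting inequality the stochastic gradient is paired with $x^k-x^*$, which is
fixed before sampling. No auxiliary point is needed, and one mini-batch estimate controls the
effect of the inner function on both the bias and the second moment (Lemma~\ref{lem:noise}).
\item The staggered sum lacks one term, the gap of $F$ at the last iterate. The potential left
over after telescoping pays for it when $\eta\le 1/L_F$. This replaces the descent estimate at
every step.
\end{itemize}

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $X^\dag$ for the pseudoinverse and
$\sigma_{\min}$ for the least eigenvalue. The Jacobian of $g_j$ is $\partial g_j$, and the
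subdifferential of $R$ is $\partial R$. We abbreviate
\[
h_{ij}(x)=(\partial g_j(x))^T\nabla f_i(g(x)),\qquad\text{so that}\qquad
\nabla F=\frac1{nm}\sum_{i,j}h_{ij}.
\]

\section{Algorithm}
Algorithm~\ref{alg} restates the method of \cite{yu}. A stage computes $g$ and $\nabla F$
exactly at a reference point $\tilde x$ and then takes $K$ inner steps. Step $k$ draws $i_k$
from $\{1,\dots,n\}$ and $j_k,\nu_1,\dots,\nu_N$ from $\{1,\dots,m\}$, all uniformly and
independently, and forms
\begin{align}
\hat g^k&=g(\tilde x)+\frac1N\sum_{t=1}^N\big(g_{\nu_t}(x^k)-g_{\nu_t}(\tilde x)\big),
\label{eq:ghat}\\
\nabla\hat F^k&=(\partial g_{j_k}(x^k))^T\nabla f_{i_k}(\hat g^k)-h_{i_kj_k}(\tilde x)
+\nabla F(\tilde x).\label{eq:Fhat}
\end{align}
The estimate (\ref{eq:Fhat}) can be biased, since $\nabla f_{i_k}$ is evaluated at $\hat g^k$
in place of $g(x^k)$. As in \cite{yu}, the $\omega$-subproblem is taken to have a minimizer.

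\begin{algorithm}[ht]
\caption{com-SVR-ADMM \cite[Algorithm~1]{yu}}\label{alg}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} integers $K,N\ge1$, stepsize $\eta>0$, penalty $\rho>0$,
initial point $(\tilde x^0,\tilde\omega^0)$;
\FOR{$s=1,2,\dots$}
\STATE $x^0=\tilde x=\tilde x^{s-1}$; compute $g(\tilde x)$ and $\nabla F(\tilde x)$;
$\lambda^0=-(A^T)^\dag\nabla F(\tilde x)$; \hfill ($2m+n$ queries)
\FOR{$k=0$ {\bfseries to} $K-1$}
\STATE $\omega^{k+1}\in\arg\min_\omega\ R(\omega)+\ip{\lambda^k}{B\omega}
+\frac\rho2\|Ax^k+B\omega\|^2$;
\STATE form $\nabla\hat F^k$ by (\ref{eq:ghat}) and (\ref{eq:Fhat}); \hfill ($2N+4$ queries)
\STATE $x^{k+1}=\arg\min_x\ \ip{\nabla\hat F^k}{x}+\ip{\lambda^k}{Ax}
+\frac\rho2\|Ax+B\omega^{k+1}\|^2+\frac1{2\eta}\|x-x^k\|^2$;
\STATE $\lambda^{k+1}=\lambda^k+\rho(Ax^{k+1}+B\omega^{k+1})$;
\ENDFOR
\STATE $\tilde x^s=\frac1K\sum_{k=1}^Kx^k$, \ $\tilde\omega^s=\frac1K\sum_{k=1}^K\omega^k$;
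\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Theoretical Results}
This section states the results, and the appendix proves them in full. Each of the following
assumptions is also made in \cite[Theorem~1]{yu}.

\begin{assumption}\label{as:kkt}
$F$ is convex, $R$ is proper, closed and convex, and (\ref{eq:problem}) has a primal-dual
solution $(x^*,\omega^*,\lambda^*)$, that is,
\begin{equation}\label{eq:kkt}
\nabla F(x^*)=-A^T\lambda^*,\qquad -B^T\lambda^*\in\partial R(\omega^*),\qquad
Ax^*+B\omega^*=0 .
\end{equation}
\end{assumption}

\begin{assumption}\label{as:strong}
For some $\mu_F>0$ and all $x$, \
$F(x)\ge F(x^*)+\ip{\nabla F(x^*)}{x-x^*}+\frac{\mu_F}2\|x-x^*\|^2$.
\end{assumption}

\begin{assumption}\label{as:rank}
The rows of $A$ are linearly independent.
\end{assumption}

\begin{assumption}\label{as:h}
Every $h_{ij}$ is $L_F$-Lipschitz.
\end{assumption}

\begin{assumption}\label{as:f}
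Every $\nabla f_i$ is $L_f$-Lipschitz.
\end{assumption}

\begin{assumption}\label{as:g}
$\|\partial g_j(x)\|\le C_G$ for all $j$ and $x$. In particular, every $g_j$ is $C_G$-Lipschitz.
\end{assumption}

Write $u=(x,\omega)$, and likewise $u^k$ and $\tilde u^s$. The gap used in \cite{zk,yu} is
$G(u)=G_F(x)+G_R(\omega)$, where
\[
G_F(x)=F(x)-F(x^*)-\ip{\nabla F(x^*)}{x-x^*},\qquad
G_R(\omega)=R(\omega)-R(\omega^*)+\ip{B^T\lambda^*}{\omega-\omega^*}.
\]
Both parts are convex and nonnegative, and $\nabla G_F(x)=\nabla F(x)-\nabla F(x^*)$. We will
use four textbook bounds.

\begin{proposition}\label{prop}
Under Assumptions \ref{as:kkt}, \ref{as:strong} and \ref{as:h}, every $x$ satisfies
\begin{align}
\tfrac{\mu_F}2\|x-x^*\|^2&\le G_F(x)\le\tfrac{L_F}2\|x-x^*\|^2,\label{eq:dist}\\
\tfrac1{2L_F}\|\nabla G_F(x)\|^2&\le G_F(x)\le\ip{\nabla G_F(x)}{x-x^*}.\label{eq:grad}
\end{align}
\end{proposition}

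\begin{theorem}\label{thm}
Let Assumptions \ref{as:kkt}--\ref{as:g} hold and let $0<\eta\le1/L_F$. Let $C\ge0$ be any
constant such that
\begin{equation}\label{eq:C}
\|g_j(x^k)-g_j(\tilde x)\|\le C\|x^k-\tilde x\|
\end{equation}
for all $j$ at every inner step; $C=C_G$ always qualifies. Put
\[
\beta=\frac{C_GL_fC}{\sqrt N},\qquad
\theta=\frac{32\eta^2L_F^2+8\eta^2\beta^2+8\eta\beta}{\mu_F},\qquad
H=\frac2{\mu_F}+\frac{2\eta\rho\|A^TA\|}{\mu_F}+\frac{2L_F\eta}{\rho\,\sigma_{\min}(AA^T)} .
\]
Then, with the expectation taken over the samples of stage $s$, Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:main}
(2\eta-\theta)K\,\E[G(\tilde u^s)]\le(H+K\theta)\,G(\tilde u^{s-1}).
\end{equation}
\end{theorem}

Yu and Huang make two further assumptions. The variable $x$ ranges over a set $\mathbb X$ of
finite diameter $D$, which their proof takes to contain the iterates, and
\begin{equation}\label{eq:quad}
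\|g_j(x)-g_j(y)\|\le L_G\|x-y\|^2\qquad\text{for all }j,\,x,\,y.
\end{equation}
Their theorem follows by choosing $C=\min\{C_G,DL_G\}$.

\begin{corollary}[Theorem 1 of \cite{yu}]\label{cor:yh}
Under Assumptions \ref{as:kkt}--\ref{as:g} and these two further assumptions, if
$0<\eta\le1/L_F$, then $\gamma_1\E[G(\tilde u^s)]\le\gamma_2G(\tilde u^{s-1})$, where
\[
\gamma_1=(2\eta-\varrho)K,\qquad \gamma_2=(K+1)\varrho+H,\qquad
\varrho=\frac{32\eta^2C_G^4L_f^2}{\mu_FN}
+\frac{48\eta^2L_F^2+8\eta DC_GL_fL_G/\sqrt N}{\mu_F}.
\]
\end{corollary}

It matters that Theorem~\ref{thm} does not need (\ref{eq:quad}). Cutting the segment from $x$
to $y$ into $t$ equal pieces turns (\ref{eq:quad}) into
$\|g_j(x)-g_j(y)\|\le L_G\|x-y\|^2/t$ for every $t$. Read literally, (\ref{eq:quad}) therefore
makes every $g_j$ constant, and hence $F$ as well, which contradicts
Assumption~\ref{as:strong}. None of our proofs exploits this degeneracy. With $C=C_G$,
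Theorem~\ref{thm} involves neither $D$ nor $L_G$. Its Assumptions \ref{as:h}--\ref{as:g} hold
in the examples of Section~\ref{sec:examples}, and Assumption~\ref{as:strong} holds there
whenever the Hessian of $F$ is positive definite.

\begin{corollary}\label{cor:rate}
Let Assumptions \ref{as:kkt}--\ref{as:g} hold and let $0<\eta<\mu_F/(32L_F^2)$. If $N$ and $K$
are large enough, there is $\gamma<1$ such that $\E[G(\tilde u^s)]\le\gamma^sG(\tilde u^0)$ for
all $s$, the expectation now being over all stages. One may take $\gamma=1/2$ when
\[
\eta=\frac{\mu_F}{132L_F^2},\qquad N\ge\Big(\frac{32C_G^2L_f}{\mu_F}\Big)^2,\qquad
K\ge\frac{4H}\eta .
\]
\end{corollary}

For comparison, $\gamma_2<\gamma_1$ forces $\varrho<\eta$ and so $\eta<\mu_F/(48L_F^2)$.
Corollary~\ref{cor:rate} thus covers every stepsize for which the bound of \cite{yu} is a
contraction. Since a stage costs $2m+n+K(2N+4)$ queries, an expected gap of $\epsilon$ is
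reached within $O((m+n+KN)\log(1/\epsilon))$ queries, the count given in \cite{yu}.

\section{Conclusion}
Measured from a primal-dual solution, a step of com-SVR-ADMM obeys the same inequality as a
step of stochastic gradient descent. This gives a short proof of the theorem of Yu and Huang,
and shows that linear convergence needs neither a bounded domain nor condition
(\ref{eq:quad}).

\clearpage
\section{Appendix}

\begin{proof}[Proof of Proposition~\ref{prop}]
The left half of (\ref{eq:dist}) is Assumption~\ref{as:strong}. The right half of
(\ref{eq:grad}) is convexity, since $G_F(x^*)=0$. Being an average of the $h_{ij}$, the gradient
$\nabla F$ is $L_F$-Lipschitz, so
$G_F(a+w)\le G_F(a)+\ip{\nabla G_F(a)}{w}+\frac{L_F}2\|w\|^2$ for all $a,w$. Taking $a=x^*$ and
$w=x-x^*$ gives the right half of (\ref{eq:dist}). Taking $a=x$ and $w=-\nabla G_F(x)/L_F$, and
using $G_F\ge0$, gives the left half of (\ref{eq:grad}).
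\end{proof}

\subsection{Proof of Theorem~\ref{thm}}
Fix a stage, and let $\E_k$ be the expectation over the samples of step $k$, given the past.
We measure all quantities from the solution:
\[
z^k=x^k-x^*,\qquad y^k=(\lambda^k-\lambda^*)/\rho,\qquad d^k=\nabla\hat F^k-\nabla F(x^*).
\]
The potential is
\[
V_k=\|z^k\|^2+\eta\rho\big(\|Az^k\|^2+\|y^k\|^2\big).
\]

\begin{lemma}\label{lem:step}
$V_{k+1}+2\eta G_R(\omega^{k+1})\le V_k-2\eta\ip{d^k}{z^k}+\eta^2\|d^k\|^2$.
\end{lemma}

\begin{proof}
Let $b=B(\omega^{k+1}-\omega^*)$. Optimality in the $x$-update reads
$x^{k+1}+\eta A^T\lambda^{k+1}=x^k-\eta\nabla\hat F^k$. By (\ref{eq:kkt}), this equation and
the multiplier update become
\[
z^{k+1}+\eta\rho A^Ty^{k+1}=z^k-\eta d^k,\qquad\qquad y^{k+1}-Az^{k+1}=y^k+b .
\]
Take squared norms and add $\eta\rho$ times the second equation to the first. The cross terms
$\pm2\eta\rho\ip{Az^{k+1}}{y^{k+1}}$ cancel. Dropping $\|\eta\rho A^Ty^{k+1}\|^2$ leaves
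\begin{equation}\label{eq:square}
V_{k+1}\le\|z^k-\eta d^k\|^2+\eta\rho\|y^k+b\|^2 .
\end{equation}
Optimality in the $\omega$-update reads
$-\rho B^T(y^k+Az^k+b)\in\partial G_R(\omega^{k+1})$. Since $G_R(\omega^*)=0$, the subgradient
inequality gives $G_R(\omega^{k+1})\le-\rho\ip{y^k+Az^k+b}{b}$. Hence
\begin{equation}\label{eq:omega}
\|y^k+b\|^2+\tfrac2\rho G_R(\omega^{k+1})
\le\|y^k\|^2-2\ip{Az^k}{b}-\|b\|^2
\le\|y^k\|^2+\|Az^k\|^2 .
\end{equation}
Add $\eta\rho$ times (\ref{eq:omega}) to (\ref{eq:square}) and expand $\|z^k-\eta d^k\|^2$.
\end{proof}

\begin{lemma}\label{lem:noise}
$\E_k\big[-2\eta\ip{d^k}{z^k}+\eta^2\|d^k\|^2\big]
\le-(2\eta-\theta)G_F(x^k)+\theta G_F(\tilde x)$.
\end{lemma}

\begin{proof}
Let $\delta=\|x^k-x^*\|+\|\tilde x-x^*\|$, so that $\|x^k-\tilde x\|\le\delta$. Split
$d^k=v+e$, where
\[
v=h_{i_kj_k}(x^k)-h_{i_kj_k}(\tilde x)+\nabla F(\tilde x)-\nabla F(x^*),\qquad
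e=(\partial g_{j_k}(x^k))^T\big[\nabla f_{i_k}(\hat g^k)-\nabla f_{i_k}(g(x^k))\big].
\]
Then $\E_kv=\nabla G_F(x^k)$, and $\|v\|\le2L_F\delta$ by Assumption~\ref{as:h}. By
(\ref{eq:ghat}), $\hat g^k-g(x^k)$ is the deviation from its mean of an average of $N$ i.i.d.\
vectors, each of norm at most $C\delta$ by (\ref{eq:C}). So Assumptions \ref{as:f} and
\ref{as:g} give
\begin{equation}\label{eq:e}
\E_k\|e\|^2\le C_G^2L_f^2\,\E_k\|\hat g^k-g(x^k)\|^2
\le C_G^2L_f^2\,\frac{C^2\delta^2}N=\beta^2\delta^2 .
\end{equation}
In particular $\|\E_ke\|\le\beta\delta$. Using (\ref{eq:grad}), $\|z^k\|\le\delta$ and
$\|d^k\|^2\le2\|v\|^2+2\|e\|^2$, we get
\[
\E_k\ip{d^k}{z^k}\ge G_F(x^k)-\beta\delta^2,\qquad\qquad
\E_k\|d^k\|^2\le(8L_F^2+2\beta^2)\delta^2 .
\]
The left side of the lemma is thus at most $-2\eta G_F(x^k)+\theta\mu_F\delta^2/4$. Finally,
$\delta^2\le2\|x^k-x^*\|^2+2\|\tilde x-x^*\|^2\le\frac4{\mu_F}\big(G_F(x^k)+G_F(\tilde x)\big)$
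by (\ref{eq:dist}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
We may assume $\theta<2\eta$, as otherwise the left side of (\ref{eq:main}) is nonpositive.
Combine the two lemmas, take expectations and sum over $k=0,\dots,K-1$:
\[
\E\Big[V_K+(2\eta-\theta)\sum_{k=0}^{K-1}G_F(x^k)+2\eta\sum_{k=1}^KG_R(\omega^k)\Big]
\le V_0+K\theta G_F(\tilde x).
\]
By (\ref{eq:dist}) and $\eta\le1/L_F$, we have $V_K\ge\|z^K\|^2\ge2\eta G_F(x^K)$, which supplies
the missing term $k=K$. All gaps are nonnegative, so the bracket is at least
$(2\eta-\theta)\sum_{k=1}^KG(u^k)$. By convexity this is at least
$(2\eta-\theta)K\,G(\tilde u^s)$.

It remains to bound $V_0$. By Assumption~\ref{as:rank}, $(A^T)^\dag A^T=I$ and
$\|(A^T)^\dag\|^2=1/\sigma_{\min}(AA^T)$. So (\ref{eq:kkt}) gives
$\lambda^0-\lambda^*=-(A^T)^\dag\nabla G_F(\tilde x)$, and by (\ref{eq:dist}) and
(\ref{eq:grad}),
\[
V_0\le\big(1+\eta\rho\|A^TA\|\big)\|\tilde x-x^*\|^2
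+\frac{\eta\,\|\nabla G_F(\tilde x)\|^2}{\rho\,\sigma_{\min}(AA^T)}\le H\,G_F(\tilde x).
\]
Since $G_F(\tilde x)\le G(\tilde u^{s-1})$, this proves (\ref{eq:main}).
\end{proof}

\subsection{Proof of Corollary~\ref{cor:yh}}
Both $x^k$ and $\tilde x=x^0$ lie in $\mathbb X$, so (\ref{eq:quad}) gives
$\|g_j(x^k)-g_j(\tilde x)\|\le DL_G\|x^k-\tilde x\|$. Hence (\ref{eq:C}) holds with
$C=\min\{C_G,DL_G\}$. For this choice $\beta^2\le C_G^4L_f^2/N$ and
$\beta\le DC_GL_fL_G/\sqrt N$, so $\theta\le\varrho$ term by term. Therefore
$\gamma_1\le(2\eta-\theta)K$ and $\gamma_2\ge H+K\theta$, and the claim follows from
(\ref{eq:main}) because $G\ge0$. \qed

\subsection{Proof of Corollary~\ref{cor:rate}}
By (\ref{eq:dist}), $\mu_F\le L_F$. Thus $\eta\le1/L_F$, and Theorem~\ref{thm} applies with
$C=C_G$. As $N\to\infty$, the ratio $\theta/\eta$ decreases to $32\eta L_F^2/\mu_F<1$. Choose
$N$ with $\theta<\eta$, and then $K>H/(2\eta-2\theta)$. This makes
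\[
\gamma=\frac{H+K\theta}{(2\eta-\theta)K}<1,
\]
and iterating (\ref{eq:main}) over the stages proves the first claim. With the stated
parameters, $\beta\le\mu_F/32$ and so $8\beta^2\le L_F^2$. Then
$\theta/\eta\le33\eta L_F^2/\mu_F+1/4=1/2$ and $H\le K\eta/4$, which gives
$\gamma\le(1/4+1/2)/(3/2)=1/2$. \qed

\end{document}
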